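# Fast Static Scheduling of Unrelated Machines with Deterministic or Random Processing Times

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Starting from a question in stochastic scheduling, Sethuraman and Squillante [1] showed that a convex relaxation and independent rounding approximate the weighted completion time on unrelated machines within 3/2. We strengthen their theorem in its ratio, its running time and its scope.

For deterministic jobs we obtain the ratio $129/104+\epsilon<1.2404+\epsilon$. For fixed $\epsilon$ and polynomially bounded data, the algorithm takes nearly linear time, and polylogarithmic time in parallel. The best published ratios we know of are $1.3168+\epsilon$ in polynomial time [2] and $1.45+\epsilon$ in nearly linear time [3].

The same algorithm handles independent random jobs whose squared coefficients of variation are at most $\Delta$. It fixes the assignment in advance and comes within a factor
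$$\frac98+\frac\Delta2+\frac{3}{26(1+\Delta)}+\epsilon$$
of the best adaptive policy. This improves the guarantee $3/2+\Delta/2+\epsilon$ of [4] for every $\Delta$. As $\Delta$ grows we prove the sharper bound $1+\Delta/2+O(\log\Delta/\Delta)+\epsilon$, while no fixed assignment can guarantee less than $1+\Delta/2$.

We first write the cost as a sum of squares. We then give a stronger convex relaxation with a fast way to use it, and finally round by a random walk whose steps come from edge colorings.

## 2 Scheduling Problems

There are $n$ jobs, indexed by $i$, and $m$ machines, indexed by $j$. The input lists $N$ eligible pairs $(i,j)$, which cover all jobs and machines, and all sums range over eligible pairs. Job $i$ has weight $c_i\in\mathbb N$. Its processing time $P_{ij}\ge0$ on machine $j$ has mean $p_{ij}$ and variance at most $\Delta p_{ij}^2$. The vectors $(P_{ij})_j$ of different jobs are independent. We assume $1\le c_i,p_{ij}\le U$ and put $K=1+\Delta$. The setting of [1] is $\Delta=0$. Our algorithm reads only the weights, the means and $\Delta$, and running times count arithmetic operations.

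A *policy* runs the jobs without preemption and may react to everything observed so far. It cannot see the future, so the machine and start time $S_i$ of job $i$ are jointly independent of $(P_{ij})_j$. Its cost is $\mathbb E\sum_i c_iT_i$, where $T_i$ is the completion time of job $i$. Let OPT be the infimum of this cost over all policies.

A *fixed-assignment policy* chooses all machines at time zero. Ours then follow the $c\mu$ rule: machine $j$ runs its jobs in nondecreasing order of $r_{ij}=p_{ij}/c_i$.

A *fractional assignment* is a matrix $x\ge0$ with $\sum_jx_{ij}=1$ for all $i$. The *tails* of machine $j$ are the sets $A_j(r)=\{i:r_{ij}>r\}$ for $r\ge0$. When discussing a tail $A$ of machine $j$, we abbreviate $x_{ij}$ to $x_i$ and define
$$W=\sum_{i\in A}c_ix_i,\qquad Q=\sum_{i\in A}c_i^2x_i,\qquad V=\sum_{i\in A}c_i^2x_i(1-x_i).$$
For any quantity $f_A$ that vanishes on empty tails, let
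$$\langle f\rangle=\frac12\sum_j\int_0^\infty f_{A_j(r)}\,dr .$$
This is a nonnegative combination of at most $N$ terms. Expanding gives
$$\langle Q\rangle=\frac12\sum_{i,j}c_ip_{ij}x_{ij},\qquad \langle W^2\rangle=\frac12\sum_{j}\sum_{i,k}x_{ij}x_{kj}\min\{c_kp_{ij},\,c_ip_{kj}\}.\tag{2.1}$$
Hence an integral assignment, sequenced by the $c\mu$ rule, costs exactly $\langle W^2+Q\rangle$.

Analyses by ratio thresholds appear in [5]. Summing weights instead of processing times is the exchange used by Li [6]. Its advantage is that a job contributes the same amount on every machine.

## 3 Convex Relaxations

Write $z_+=\max\{z,0\}$. For $\theta,b\ge0$ define
$$\varphi(\theta,b)=2\int_0^b(\theta-z)_+\,dz=\max_{0\le a\le1}\,(2\theta ab-a^2b^2).\tag{3.1}$$
To each tail $A$ we attach the function
$$g(x)=2Q+\max_{\theta\ge0}\Big\{\frac1K\sum_{i\in A}x_i\,\varphi(\theta,Kc_i)-\theta^2\Big\}.$$
It is a maximum of affine functions and therefore convex. Our relaxation is
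$$\text{(SPM)}\qquad\min\ G(x)=\langle g(x)\rangle\qquad\text{s.t.}\quad\sum_jx_{ij}=1,\quad x_{ij}\ge0 .$$

Taking $\theta=0$, or $\theta=W$ with $a=1$, shows that
$$g\ge2Q,\qquad g\ge W^2+(2-K)Q,\qquad\text{and so}\qquad W^2\le Kg.\tag{3.2}$$
For $\Delta=0$, (SPM) thus enforces both bounds of the relaxation (UPM) of [1] on every tail. Related water-filling relaxations are used by Feng, Hu and Li [7] and, for deterministic and stochastic jobs on identical machines, by von Aspern, Schulz and Vairo [8].

We compare (SPM) with OPT through a time-indexed linear program, in the spirit of [3, 4]. The first lemma supplies its constraints.

LEMMA 3.1. *Fix a policy, and let $X_{ij}$ indicate that it runs job $i$ on machine $j$. For all $j$ and $t\ge0$,*
$$\frac1K\sum_i\mathbb E\big[X_{ij}\,\varphi((t-S_i)_+,Kp_{ij})\big]\le t^2 .$$

*Proof.* The processing intervals on machine $j$ are disjoint. Integrating $z\mapsto2(t-z)_+$ over them gives $\sum_iX_{ij}\varphi((t-S_i)_+,P_{ij})\le t^2$. Conditioning on $X_{ij}$ and $S_i$ does not change the law of $P_{ij}$. Since $\mathbb EP_{ij}^2\le Kp_{ij}^2$, equation (3.1) gives, for each fixed $\theta$,
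$$\mathbb E\varphi(\theta,P_{ij})\ge\max_{0\le a\le1}(2\theta ap_{ij}-a^2Kp_{ij}^2)=\varphi(\theta,Kp_{ij})/K.\qquad\square$$

Let $y_{ijs}\ge0$ denote the fraction of job $i$ started on machine $j$ at time $s$, where $s$ ranges over a finite set of nonnegative times. Put
$$C(y)=\sum_{i,j,s}c_i(s+p_{ij})y_{ijs},\qquad \Lambda_j(t)=\frac1K\sum_{i,s}y_{ijs}\,\varphi((t-s)_+,Kp_{ij}).$$

LEMMA 3.2. *Let $\lambda\ge1$. Suppose that $x_{ij}=\sum_sy_{ijs}$ is a fractional assignment, and that $\Lambda_j(t)\le\lambda t^2$ for all $j$ and $0\le t\le nU$. Then*
$$G(x)\le C(y)+(\lambda-1)\langle W(x)^2\rangle .$$

*Proof.* Fix $j$, and let $\theta(r)$ be the least maximizer in the definition of $g$ for the tail $A_j(r)$. As $\partial\varphi/\partial\theta\le2b$, the maximized expression has derivative at most $2W-2\theta$. Hence $\theta(r)\le W$. For $w,z\ge0$ define
$$\tau(w)=\int_0^\infty(\theta(r)-w)_+\,dr,\qquad \pi(z)=\text{length of }\{w\ge0:\tau(w)>z\}.$$

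The function $\tau$ is convex, piecewise linear, and strictly decreasing until it reaches zero. Also $\tau(0)\le\sum_ip_{ij}x_{ij}\le nU$. The function $\pi$ is its inverse on $[0,\tau(0)]$ and vanishes afterwards, so it too is convex, piecewise linear and nonincreasing. It is therefore a nonnegative combination of functions $z\mapsto(t-z)_+$ with $t\le nU$. The corresponding combination of the hypotheses reads
$$\frac1K\sum_{i,s}y_{ijs}\int_s^{s+Kp_{ij}}\pi\ \le\ \lambda\int_0^\infty\pi\ =\ \lambda\int_0^\infty\tau\ =\ \frac\lambda2\int_0^\infty\theta(r)^2dr.\tag{3.3}$$

Now fix $i$ and $s$, and let $\sigma(w)=\int_0^{r_{ij}}(\theta(r)-w)_+\,dr$. Then $\sigma\le\tau$ and $0\le\sigma(w)-\sigma(w+Kc_i)\le Kc_ir_{ij}=Kp_{ij}$. Consequently
$$\begin{aligned}
\int_s^{s+Kp_{ij}}\pi&=\int_0^\infty\min\{Kp_{ij},(\tau(w)-s)_+\}\,dw\\
&\ge\int_0^\infty\big[(\sigma(w)-s)_+-(\sigma(w+Kc_i)-s)_+\big]\,dw\\
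&=\int_0^{Kc_i}(\sigma(w)-s)_+\,dw\ \ge\ \frac12\int_0^{r_{ij}}\varphi(\theta(r),Kc_i)\,dr-Kc_is .
\end{aligned}$$
Substituting in (3.3) yields
$$\frac12\int_0^\infty\Big[\frac1K\sum_{i\in A_j(r)}x_{ij}\varphi(\theta(r),Kc_i)-\theta(r)^2\Big]dr\le\sum_{i,s}c_is\,y_{ijs}+\frac{\lambda-1}2\int_0^\infty\theta(r)^2dr .$$
Use $\theta(r)\le W$, sum over $j$, and add $\langle2Q\rangle=\sum_{i,j}c_ip_{ij}x_{ij}$ to both sides. $\square$

We use the following result of Young [9, Theorem 1]. Suppose that the system $My\le b$, $M'y\ge b'$, $y\ge0$ is feasible and has nonnegative data with $N'$ nonzeros. Then one can deterministically find $y\ge0$ with $My\le(1+\beta)b$ and $M'y\ge b'$ in $N'\,\mathrm{poly}(\log N',1/\beta)$ operations and $\mathrm{poly}(\log N',1/\beta)$ parallel time.

LEMMA 3.3. *For $0<\xi\le1$, a fractional assignment $x^*$ with $G(x^*)\le(1+\xi)\mathrm{OPT}$ can be found deterministically in $N\,\mathrm{poly}(\log(NU),K/\xi)$ operations and $\mathrm{poly}(\log(NU),K/\xi)$ parallel time.*

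*Proof.* Let $\beta=\xi/(28K)$. Let $\Gamma$ consist of $\beta,\beta(1+\beta),\beta(1+\beta)^2,\dots$, up to the first value that is at least $nU$. For start times in $\Gamma$ and a budget $B$, consider the system
$$\sum_{j,s}y_{ijs}\ge1\ \ (\text{all }i),\qquad\Lambda_j(t)\le t^2\ \ (\text{all }j,\ t\in\Gamma),\qquad C(y)\le B .$$
It has $O(N|\Gamma|^2)$ nonzeros.

Given a policy, round each start time up to $\Gamma$, or down to $\max\Gamma$ if it is larger. This does not increase $(t-S_i)_+$ for any $t\in\Gamma$. Because $p_{ij}\ge1$, it multiplies $S_i+p_{ij}$ by at most $1+\beta$. Take $y$ to be the resulting probabilities. Lemma 3.1 shows that the system is feasible whenever $B>(1+\beta)\mathrm{OPT}$.

We have $1\le\mathrm{OPT}\le n^2U^2$. Run Young's algorithm, stopped at its time bound, for every power $B$ of $1+\beta$ in $[1,4n^2U^2]$. Keep the valid output with the least $B$, and scale down each job's variables so that they sum to one.

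With $\lambda=(1+\beta)^3\le1+7\beta$, this solution has $C(y)\le\lambda\,\mathrm{OPT}$. Each $\Lambda_j$ is nondecreasing and vanishes on $[0,\beta]$. Passing to the next grid point therefore gives $\Lambda_j(t)\le\lambda t^2$ on $[0,nU]$. For $x^*_{ij}=\sum_sy_{ijs}$, Lemma 3.2 and (3.2) now give
$$G(x^*)\le\frac{1+7\beta}{1-7K\beta}\,\mathrm{OPT}\le\frac{1+\xi/4}{1-\xi/4}\,\mathrm{OPT}\le(1+\xi)\mathrm{OPT}.\qquad\square$$

Letting $\xi\to0$ confirms that (SPM) is a lower bound on the cost of every policy.

## 4 Rounding

Independent rounding adds the full variance $V$ to each $W^2$. We instead move all undecided variables at once, so that their changes largely cancel in every tail. Fix $0<\epsilon\le1$, and put $D=\lceil6/\epsilon\rceil$ and $\delta=D^{-3}$. Algorithm CR (coloring and rounding) has four steps.

*Step 1*: Compute $x^*$ by Lemma 3.3 with $\xi=\epsilon/(4K)$.

*Step 2*: Each job $i$ draws $D$ machines from the distribution $(x^*_{ij})_j$, all draws being independent. Let $x^0_{ij}$ be the fraction of its draws equal to $j$, and set $x=x^0$.

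*Step 3*: For each step size $h=\delta,2\delta,4\delta,\dots$ not exceeding $\delta U$, perform $D^7$ rounds as described below.

*Step 4*: Independently assign each job $i$ to machine $j$ with probability $x_{ij}$. Call the result $X$, and sequence by the $c\mu$ rule.

A pair $(i,j)$ is *live* if $h\le\delta c_i$, $x_{ij}>4\delta$, and $x_{ij'}>4\delta$ for some $j'\ne j$. After Step 3 no pair is live. One round proceeds as follows.

1. Each job gives its live pairs labels $\ell_{ij}\in\{1,2\}$ whose sum is divisible by 3. It uses three 1's if their number is odd, and equally many 1's and 2's on the rest. It then tosses a fair coin and, on heads, interchanges the labels 1 and 2.
2. Each live pair is represented by $\ell_{ij}$ edges. Each job splits its edges into triples. Each machine lists its edges in nonincreasing order of $r_{ij}$ and cuts the list into consecutive triples, the last possibly incomplete.
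3. These groups are the vertices of a bipartite multigraph of maximum degree at most 3. Color its edges properly with three colors, as König's theorem allows, and choose one color uniformly at random.
4. If $z_{ij}$ edges of a live pair have the chosen color, put $d_{ij}=\ell_{ij}-3z_{ij}$ and add $hd_{ij}/c_i$ to $x_{ij}$.

Every full triple contains exactly one edge of the chosen color, so $\sum_jd_{ij}=0$. Also $|d_{ij}|\le4$, so a variable moves by at most $4\delta$. Thus $x$ remains a fractional assignment. Only live pairs move, and a pair that is not live never becomes live again.

Cutting a sorted list into groups goes back to Shmoys and Tardos [10], and weight-preserving moves were used for this problem by Li [6]. Rounding by small martingale steps is familiar from [11, 12].

THEOREM 4.1. *Consider unrelated machines and independent jobs with squared coefficients of variation at most $\Delta$, as in §2. Let $K=1+\Delta$ and*
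$$\alpha_1=\frac98+\frac\Delta2+\frac3{26K},\qquad\alpha_2=1+\frac\Delta2+\frac{9\ln K}K .$$

*(a) Algorithm CR returns a fixed-assignment policy of expected cost at most $(\alpha_1+\epsilon)\mathrm{OPT}$. For deterministic jobs, $\alpha_1=129/104$. If $\Delta\ge5$, the expected cost is also at most $(\alpha_2+\epsilon)\mathrm{OPT}$.*

*(b) It uses $N\,\mathrm{poly}(\log(NU),K/\epsilon)$ operations and $\mathrm{poly}(\log(NU),K/\epsilon)$ parallel time.*

*(c) A deterministic sequential algorithm attains the ratio $\alpha_1+\epsilon$ within the same bound on operations.*

We analyze one round, then the whole walk, and then compare the outcome with $g$.

LEMMA 4.2. *Condition on the state at the start of a round.*

*(i) Given the labels, every live pair has $\mathbb Ed_{ij}=0$ and $\mathbb Ed_{ij}^2\ge2$.*

*(ii) Let $\ell_A$ be the sum of the labels in a tail $A$. Given the labels, the expected increase of $W^2$ is $2h^2$ if $3\nmid\ell_A$, and zero otherwise.*

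*(iii) If $A$ has $\nu\ge2$ live pairs, then $\Pr[3\nmid\ell_A]\le\nu/4$.*

*Proof.* Each edge is chosen with probability $1/3$, so $d=d_{ij}$ has mean zero. If the label is 1, then $d\equiv1\pmod 3$ and so $(d-1)(d+2)\ge0$. If it is 2, then $(d+1)(d-2)\ge0$. Taking expectations proves (i).

The edges of $A$ form an initial segment of the machine's list. Full triples in this segment contribute zero to $\sum_{i\in A}d_{ij}$. One leftover edge contributes $1$ or $-2$, with probabilities $2/3$ and $1/3$. Two leftover edges contribute $-1$ or $2$, with the same probabilities. In both cases the mean is zero and the second moment is 2, which proves (ii).

The labels in $A$ belong to different jobs, so they are independent and uniform. Two labels sum to a multiple of 3 exactly when they differ, and three do so exactly when they all agree. The probability in (iii) is thus $1/2$ for $\nu=2$ and $3/4$ for $\nu=3$. For $\nu\ge4$ the bound is trivial. $\square$

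For a tail $A$ and a number $\eta\ge0$, define the affine function
$$R(x)=\frac{\eta^2}4+\sum_{i\in A}c_ix_i(c_i-\eta)_+ .$$
It bounds the variance of any single job $i\in A$, because
$$c_i^2x_i(1-x_i)=c_ix_i(\eta-c_ix_i)+c_ix_i(c_i-\eta)\le R(x).\tag{4.1}$$

LEMMA 4.3. *For every tail $A$ and all $\eta,t\ge0$, with the right-hand sides evaluated at $x^*$,*
$$\mathbb E\,W(X)^2\le W^2+\frac14Q+\frac34R+\frac6DQ,\tag{4.2}$$
$$\mathbb E\,W(X)^2\le W^2+t+\sum_{i\in A}c_i^2x_i\,e^{-2t/c_i^2}+\frac6DQ.\tag{4.3}$$

*Proof.* All steps preserve the mean of $x$. Step 2 gives $\mathbb EW(x^0)^2\le W(x^*)^2+Q(x^*)/D$. Conditional on the final $x$ of Step 3, we have $\mathbb EW(X)^2=W(x)^2+V(x)$.

Give each pair of $A$ a *clock* $\kappa_i$, which starts at zero and advances by $2h^2$ in every round in which the pair is live. Let $L=\sum_{i\in A}\kappa_i$. In such a round, $c_i^2x_i(1-x_i)$ falls in expectation by $h^2\mathbb Ed_{ij}^2\ge2h^2$. Hence $c_i^2x_i(1-x_i)+\kappa_i$ is a supermartingale, and so is $V+L$.

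We claim that at the end of Step 3,
$$V\le\big(L+4Q(x^0)\big)/D.\tag{4.4}$$
Pairs with $x_i^0=0$ contribute nothing, and every other pair has $x^0_i\ge1/D$. For such a pair, consider the step size $h\in(\delta c_i/2,\delta c_i]$.

- If the pair is live in all $D^7$ rounds with this step size, then $\kappa_i\ge Dc_i^2/2$, so $c_i^2x_i(1-x_i)\le\kappa_i/D$.
- Otherwise, in one of these rounds either $x_i\le4\delta$ or all other variables of job $i$ are at most $4\delta$. The job has at most $D$ nonzero variables, and $x_i$ never changes again. Thus $x_i(1-x_i)\le4\delta D\le4x_i^0/D$.

Summing over $A$ proves (4.4).

To prove (4.2), let $Z=R(x)$ while $A$ has at least two live pairs. Let $Z=c_i^2x_i(1-x_i)$ when only the pair of job $i$ is live, and let $Z=0$ when none is. Consider
$$\Psi=W^2+\frac14V+\frac34Z+\frac{V+L}D .$$
In each round, first make the move with the set of $\nu$ live pairs held fixed.

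- If $\nu\ge2$, Lemma 4.2 shows that in expectation $W^2$ gains at most $\nu h^2/2$ and $V/4$ loses at least $\nu h^2/2$. The mean of $Z$ is unchanged.
- If $\nu=1$, then in expectation $W^2$ gains exactly what each of $V$ and $Z$ loses.
- If $\nu=0$, nothing changes.

Then update the live set. It can only shrink, so by (4.1) $Z$ does not increase. Hence $\Psi$ is a supermartingale. Initially
$$\Psi\le W(x^0)^2+\Big(\frac14+\frac1D\Big)Q(x^0)+\frac34R(x^0),$$
and at the end (4.4) gives $W^2+V\le\Psi+4Q(x^0)/D$. Taking expectations proves (4.2).

To prove (4.3), let $\kappa_i$ now denote the final value of the clock. The expected gain of $W^2$ is at most $2h^2$ in a round in which $A$ has a live pair, and zero in any other round. Each pair is live during an initial segment of the rounds. The total expected gain in Step 3 is therefore at most
$$\mathbb E\max_{i\in A}\kappa_i\le t+\sum_{i\in A}f_i(t),\qquad\text{where }f_i(t)=\mathbb E(\kappa_i-t)_+ .$$

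The supermartingale property gives $f_i(0)\le c_i^2x_i^*$. It also shows that, from any state, the expected further advance of the clock is at most $c_i^2/4$. When the clock first exceeds $t$, it does so by at most $2\delta^2c_i^2\le c_i^2/4$. Hence, for almost every $t$,
$$f_i(t)\le\tfrac12c_i^2\Pr[\kappa_i>t]=-\tfrac12c_i^2f_i'(t).$$
Since $f_i$ is Lipschitz, it follows that $f_i(t)\le c_i^2x_i^*e^{-2t/c_i^2}$. Finally $\mathbb EL\le Q(x^*)$, so (4.4) bounds the expected final $V$ by $5Q(x^*)/D$. Adding the contribution of Step 2 proves (4.3). $\square$

LEMMA 4.4. *Fix a fractional assignment and a tail $A$.*

*(i) There is a constant $\gamma>0$, depending only on $K$, such that $\eta=\gamma W$ gives $W^2+\frac54Q+\frac34R\le\alpha_1g$.*

*(ii) If $K\ge6$, then $t=8W^2\ln K/K^2$ gives $W^2+Q+t+\sum_{i\in A}c_i^2x_ie^{-2t/c_i^2}\le\alpha_2g$.*

*Proof.* Let $\alpha,u>0$ and $0\le u_i\le\sqrt{\alpha K}$. Take $\theta=(W/u)\sqrt{K/\alpha}$ in $g$, and take $a=u_i/\sqrt{\alpha K}$ in (3.1) for job $i$. This gives
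$$\alpha g\ge\sum_{i\in A}c_ix_i\Big[(2\alpha-u_i^2)c_i+\frac{2Wu_i}u\Big]-\frac{KW^2}{u^2}.\tag{4.5}$$

(i) Let $\alpha=\alpha_1$, and define $u>v>0$ and $\eta$ by
$$u^2=2\alpha-\frac54=K+\frac3{13K},\qquad v^2=2\alpha-2,\qquad\eta=\frac83\Big(1-\frac vu\Big)W .$$
Since $\alpha\le5K/4$ and $K(2-K)\le1$, we have $\alpha(2-K)\le5/4$, that is, $u^2\le\alpha K$. Choose $u_i=u$ if $c_i\le\eta$, and $u_i=v$ otherwise. In both cases the bracket in (4.5) equals $\frac54c_i+2W+\frac34(c_i-\eta)_+$. Therefore
$$\alpha g\ge\frac54Q+\frac34R+W^2\Big(2-\frac{K+\frac43(u-v)^2}{u^2}\Big).$$

It remains to show that $\frac43(u-v)^2\le\frac3{13K}$. Put $q=(u+v)^2>1$. As $u^2-v^2=3/4$, we have $(u-v)^2=9/(16q)$, so the required inequality is $q\ge13K/4$. Now
$$4u^2=q+\frac32+\frac9{16q}.$$
The right side is increasing for $q\ge1$. Its value at $13K/4$ is $4u^2-\frac{3(K-1)^2}{4K}\le4u^2$. Hence $q\ge13K/4$.

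(ii) Let $\alpha=\alpha_2$ and $\zeta=8\ln K/K^2\le1/2$, so that $t=\zeta W^2$. Put $u^2=2\alpha-1-1/K$. Then $K(1+2\zeta)\le u^2\le\alpha K$.

If $c_i\le4W/K$, choose $u_i=u$. The bracket in (4.5) is then $(1+1/K)c_i+2W$, and $e^{-2t/c_i^2}\le1/K$. Otherwise choose $u_i=0$, which makes the bracket $2\alpha c_i\ge(K+1)c_i\ge2c_i+2W$. Thus
$$\alpha g\ge Q+\sum_{i\in A}c_i^2x_ie^{-2t/c_i^2}+W^2\Big(2-\frac K{u^2}\Big).$$
Since $K/u^2\le1/(1+2\zeta)\le1-\zeta$, the last term is at least $W^2+t$. $\square$

*Proof of Theorem 4.1.* (a) Let $\alpha$ be the smaller of the applicable constants, so that $\alpha\le5K/4$. Apply Lemmas 4.3 and 4.4 to every tail, and use $\mathbb EQ(X)=Q(x^*)\le g(x^*)/2$. We obtain
$$\mathbb E\langle W(X)^2+Q(X)\rangle\le\Big(\alpha+\frac3D\Big)G(x^*)\le\Big(\alpha+\frac\epsilon2\Big)\Big(1+\frac\epsilon{4K}\Big)\mathrm{OPT}\le(\alpha+\epsilon)\mathrm{OPT}.$$

(b) Step 1 is covered by Lemma 3.3, and Steps 2 and 4 need only sampling and sorting. Step 3 has at most $D^7(1+\log_2U)$ rounds. Each consists of sorting, prefix sums and one edge coloring of a bipartite multigraph with $O(N)$ edges and maximum degree at most 3. Such a graph can be 3-edge-colored in $O(N)$ time [13], or in polylogarithmic time on $O(N)$ processors [14].

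(c) On each tail fix $\eta=\gamma W(x^*)$ as in Lemma 4.4. This value is monotone along the tails of a machine, so the tails that contain a given job $i$ and have $\eta<c_i$ are consecutive. The coefficients of $\langle R\rangle$, and any value of $\langle\Psi\rangle$, can therefore be computed in $O(N\log N)$ operations by prefix sums and binary search.

In Step 2 we fix the draws job by job, never increasing the conditional expectation of
$$\Phi(x^0)=\Big\langle W^2+\Big(\frac54+\frac5D\Big)Q+\frac34R\Big\rangle .$$
By (2.1), the interaction of a pair with all other jobs is given by two partial sums along its machine's order. Keeping these sums in balanced trees, the step takes $O(ND\log N)$ operations. Step 4 is treated in the same way, with one draw per job and the objective $\langle W^2+Q\rangle$.

In Step 3 we keep $\langle\Psi+Q\rangle$ from increasing. Given the labels, average the change of $\Psi+Q$ on a tail over the three colors. By Lemma 4.2(i) and (ii), this average is at most zero unless the tail has $\nu\in\{2,3\}$ live pairs. In that case it is at most
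$$2h^2\big(\mathbf 1[3\nmid\ell_A]-\nu/4\big).$$
These terms have mean zero over the coins, and those of one machine depend on at most three coins. Conditional expectations thus find, in $O(N)$ operations, coins for which their weighted sum is nonpositive. We then take the best of the three colors.

By the initial and final bounds on $\Psi$, the resulting assignment costs at most $\Phi(x^0)$. By our choice of draws, this is at most $\langle W^2+(\frac54+\frac6D)Q+\frac34R\rangle$ at $x^*$, which is at most $(\alpha_1+3/D)G(x^*)$. We conclude as in (a). $\square$

For deterministic jobs, the ratio 3/2 of [1] and of Skutella [15] was first beaten by Bansal, Srinivasan and Svensson [5]. Later work reached $1.36+\epsilon$ [6] and $1.3168+\epsilon$ [2], both through the configuration LP and a computer-assisted analysis. Theorem 4.1 needs neither. Its running time depends on $\log U$, and its polynomial in $1/\epsilon$ has high degree. We do not claim that $129/104$ is the best possible ratio. For exponential processing times, where $\Delta=1$, the theorem lowers the guarantee of [4] from $2+\epsilon$ to $175/104+\epsilon<1.683+\epsilon$.

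On *identical machines* better ratios are available, by an approximation scheme for deterministic jobs [16] and by adaptive list scheduling for random jobs [8]. This special case nevertheless shows that $\alpha_2$ is optimal among fixed-assignment policies, up to its vanishing last term. Skutella, Sviridenko and Uetz [4] proved a lower bound of essentially $\Delta/2$ for such policies. The following simple example in the same spirit keeps track of the additive constant.

Fix $\Delta\ge0$ and $0<\beta<1$. Take $m$ identical machines and $n=\lfloor(1-\beta)Km\rfloor$ jobs of weight one. Each job has length $K$ with probability $1/K$ and length zero otherwise, so its mean is 1 and its variance is $\Delta$. A machine that is assigned $k$ jobs in advance has expected cost at least $k(k+1)/2$. By convexity, every fixed-assignment policy costs at least $n(1+n/m)/2$.

Now consider the policy that starts a job whenever a machine is free. By a Chernoff bound, fewer than $m$ jobs are long with probability $1-e^{-\Omega(m)}$, and then all jobs start at time zero. No start time ever exceeds $nK$, so $\mathrm{OPT}\le n+o(1)$. Letting $m\to\infty$ and then $\beta\to0$ shows that fixed-assignment policies cannot guarantee any ratio below $1+\Delta/2$.

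---

[1] J. Sethuraman, M. S. Squillante. Optimal scheduling of multiclass parallel machines. SODA, 1999.

[2] W. Tong, Y. Xu. Cross-shift analysis for unrelated-machine weighted completion time: a (1.3168+ε)-approximation. arXiv:2608.15496, 2026.

[3] S. Li. Nearly-linear time LP solvers and rounding algorithms for scheduling problems. ICALP, 2023. arXiv:2111.04897.

[4] M. Skutella, M. Sviridenko, M. Uetz. Unrelated machine scheduling with stochastic processing times. Math. Oper. Res. 41, 2016.

[5] N. Bansal, A. Srinivasan, O. Svensson. Lift-and-round to improve weighted completion time on unrelated machines. STOC, 2016.

[6] S. Li. Approximating unrelated machine weighted completion time using iterative rounding and computer assisted proofs. SODA, 2025.

[7] Y. Feng, W. Hu, S. Li. New convex programming technique for Nash social welfare and scheduling. arXiv:2604.24120, 2026.

[8] M. von Aspern, A. S. Schulz, E. Vairo. Via a new LP relaxation: stronger performance guarantees for WSEPT, and an LP-based proof of Kawaguchi & Kyan. arXiv:2611.30731, 2026.

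[9] N. E. Young. Nearly linear-work algorithms for mixed packing/covering and facility-location linear programs. arXiv:1407.3015, 2014.

[10] D. B. Shmoys, É. Tardos. An approximation algorithm for the generalized assignment problem. Math. Program. 62, 1993.

[11] S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. FOCS, 2012.

[12] N. Bansal. On a generalization of iterated and randomized rounding. STOC, 2019.

[13] R. Cole, K. Ost, S. Schirra. Edge-coloring bipartite multigraphs in O(E log D) time. Combinatorica 21, 2001.

[14] G. F. Lev, N. Pippenger, L. G. Valiant. A fast parallel algorithm for routing in permutation networks. IEEE Trans. Comput. 30, 1981.

[15] M. Skutella. Convex quadratic and semidefinite programming relaxations in scheduling. J. ACM 48, 2001.

[16] M. Skutella, G. J. Woeginger. A PTAS for minimizing the total weighted completion time on identical parallel machines. Math. Oper. Res. 25, 2000.
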